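# The Exact Cost of Recovering from a Poor Ranking in the Database Signaling Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A query interface that learns by reinforcement may start from the scores of a ranking function. Termehchy and Touri proposed such a mechanism and proved that its payoff is a submartingale. We determine how fast it and its variants can overcome a poor ranking. We consider a fixed user, one answer per query, and rules that only add weight to a successful answer. Suppose that the best entity has initial probability $q_*$ and is wanted with probability $p_*$. We ask for the smallest $\beta$ such that, for all rankings and users, $O(q_*^{-\beta}/p_*)$ interactions bring the payoff within a factor $\rho>1$ of optimal with any prescribed confidence.

With constant rewards, no finite $\beta$ works. If the reward depends only on the number of past successes, the infimum is $(\sqrt\rho+1)/(\sqrt\rho-1)$. Over all reinforcement rules that keep the submartingale guarantee, including randomized and history-dependent ones, it is $(1+1/\sqrt{\rho-1})^2$. Without that guarantee it is $1$. In particular, for reaching half of the optimal payoff, the guarantee raises the exponent from $1$ to $4$.

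## 1 Introduction

A database query interface rarely starts from nothing. It has a ranking function, and it uses feedback to correct the mistakes of that function. For example, a user may submit a vague query over a table of restaurants. The top-ranked restaurant satisfies her occasionally, while one far down the ranking would satisfy her much more often. Each time the interface reinforces the first restaurant, it becomes less likely to show the second. Early learning may therefore hide the answer that ought to be learned.

Termehchy and Touri [14] model querying as a signaling game and let the database adapt by Roth–Erev reinforcement. They suggest normalized ranking scores as the initial weights. For a fixed user and one answer per query, they prove that the payoff is a submartingale and converges almost surely. They regard fast agreement as the goal of an interface, but their analysis gives no bound on the time it takes.

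In this paper, we determine how far their mechanism can be accelerated by changing its rewards. We work in the same setting and consider every rule that adds a nonnegative reward to the weight of a successful answer. The *recovery exponent* of a class of rules is the infimum of the $\beta$ for which $O(q_*^{-\beta}/p_*)$ interactions suffice, with any prescribed confidence, to reach a $1/\rho$ fraction of the optimal payoff. We find it for four nested classes.

| The reward may depend on | Payoff is always a submartingale | Recovery exponent | $\rho=2$ |
|---|---|---|---|
| the ranking only | yes | $\infty$ | $\infty$ |
| also the number of past successes | yes | $\dfrac{\sqrt\rho+1}{\sqrt\rho-1}$ | $3+2\sqrt2$ |
| also the whole history and private coins | yes | $\Big(1+\dfrac1{\sqrt{\rho-1}}\Big)^2$ | $4$ |
| also the returned entity | no | $1$ | $1$ |

The third class consists exactly of the reinforcement rules whose payoff is a submartingale for every user. Its exponent is thus the limit of what a choice of rewards can achieve while keeping the guarantee of [14]. All the lower bounds already hold for the Zipf ranking, which gives the $i$th entity a score proportional to $i^{-2}$. For that ranking and $\rho=2$, the guarantee raises the worst-case recovery time for rank $i$ from about $i^2/p_*$ to about $i^8/p_*$.

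## 2 Related Work

The framework of [14] was extended to graded rewards and adapting users by McCamish et al. [11]. Hu, Skyrms and Tarrès [7] analyze signaling games in which both players use reinforcement. Against a fixed user, the database is a randomly reinforced urn, and such urns are known to select the best action in the limit [1, 5]. These results concern limits from a fixed initial state. We ask how the learning time depends on that state.

Step sizes for linear reinforcement have also been studied. Lamberton, Pagès and Tarrès [10] determine when the two-armed algorithm avoids the wrong arm, and Lamberton and Pagès [9] find its convergence rates. Their work shows that steps of order $1/t$ are critical and that the constant matters. Urns with time-dependent rewards were studied by Pemantle [13]. Damping the rewards, as our first mechanism does, is therefore an old idea. Our contribution is the optimal dependence on the initial strategy, with lower bounds against all schedules and all history-dependent rewards. We know of no earlier determination of either exponent.

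The submartingale property is called absolute expediency in the theory of learning automata [2, 8], and Proposition 3.1 is a special case of the classical conditions for it. Sensitivity to initialization has been analyzed for softmax policy gradient [12], and warm starts for contextual bandits [15]. Those algorithms, and policy gradient rules such as that of Denisov and Walton [4], can change the relative weights of entities that were not returned. Our lower bounds do not cover them.

We borrow two techniques. Supermartingales formed from ratios of powers of urn weights are standard, and appear for example in [1]. The recurrence in Theorem 5.7 is handled as in lower bounds for online bidding [3].

## 3 Framework

### 3.1 Basic Definitions

The user's strategy is fixed, so we study one query and count the interactions in which it is submitted. With several queries, our mechanisms run separately on each.

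There are $m\ge2$ entities. A *user* is a probability vector $p$, where $p_i$ is the probability of intent $i$ given the query. We write $*$ for an entity that maximizes $p_i$. A *ranking* is a probability vector $q$ with positive entries. The database knows $q$ but not $p$.

The database keeps weights $R_i(t)$, with $R(1)=q$. Put
$$W(t)=\sum_iR_i(t),\qquad Q_i(t)=\frac{R_i(t)}{W(t)},\qquad u(t)=\sum_ip_iQ_i(t).$$
In interaction $t$, the database returns entity $i$ with probability $Q_i(t)$. The entity *succeeds* if it equals the user's intent, which is drawn independently from $p$. The database observes only whether it succeeded. The payoff is $u(t)$, and its largest possible value is $p_*$.

We use a superscript $+$ for values at time $t+1$. The letters $c$ and $C$ denote positive constants that may change between lines. They never depend on $m$, $p$ or $q$.

### 3.2 Reinforcement Rules and Recovery

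Before interaction $t$, a *reinforcement rule* chooses rewards $r_i(t)\ge0$ using $q$, the history and private coins. If entity $i$ is returned and succeeds, $R_i$ increases by $r_i(t)$. No other weight changes. Let $\mathcal F_t$ contain everything up to and including the choice of these rewards. We call a rule

- *impartial* if $r_i(t)=r(t)$ does not depend on $i$;
- *scheduled* if, for each ranking, the $k$th success overall earns a deterministic reward $r_k$;
- *constant* if, for each ranking, every success earns the same reward $r>0$.

The rule of [14] is constant with $r=1$. Rescaling the initial weights, or discounting all old weights by a common factor, is equivalent to changing the rewards, so these variants are included. For a scheduled rule, $W_k=1+r_1+\dots+r_k$ denotes the total weight after $k$ successes.

**Proposition 3.1** *The payoff of a reinforcement rule is an $\{\mathcal F_t\}$-submartingale for every user if and only if the rule is almost surely impartial.*

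*Proof:* With $\gamma_i=r_i/(W+r_i)$, we have
$$E(u^+\mid\mathcal F_t)-u=\sum_iQ_ip_i\gamma_i(p_i-u).$$
If the $\gamma_i$ are equal, this is a nonnegative multiple of a variance.

Conversely, fix $j$ and take $p_i=(1-x)/m+x1_{\{i=j\}}$ for small rational $x$ of either sign. These users induce the same null sets on $\mathcal F_t$, and those sets are null for every user. The drift is
$$\frac xm\,Q_j\Big(\gamma_j-\sum_iQ_i\gamma_i\Big)+O(x^2).$$
It is nonnegative for both signs of $x$ only if $\gamma_j=\sum_iQ_i\gamma_i$. As this holds for all $j$, the rewards are equal. □

Fix $\rho>1$. The *recovery time* is
$$\tau=\inf\{t:u(t)\ge p_*/\rho\}.$$
Every interaction before $\tau$ loses a fixed fraction of the optimal payoff.

**Definition 3.2** *A class of rules attains $\beta$ if, for every $\delta\in(0,1)$, there are a rule in the class and a constant $C$ such that*
$$P\big(\tau\le Cq_*^{-\beta}/p_*\big)\ge1-\delta\tag{1}$$
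*for all $m$, $q$ and $p$. The recovery exponent of the class is the infimum of the values it attains.*

## 4 Two Adaptation Mechanisms

The first mechanism changes one line of the rule in [14].

**Mechanism A.** Fix $\alpha\in(0,1)$ and give the $k$th success the reward $r_k=k^{\alpha-1}$.

Its performance is governed by the convex function
$$f_\rho(\alpha)=\frac1{\rho-1}\Big(\frac1\alpha+\frac\rho{1-\alpha}\Big),\qquad \min_{0<\alpha<1}f_\rho(\alpha)=\frac{\sqrt\rho+1}{\sqrt\rho-1}.$$
The minimum is at $\alpha=1/(1+\sqrt\rho)$. We set $f_\rho(0)=\infty$.

The second mechanism reinforces a candidate only after it has searched much deeper in the ranking for a better one. Call $y_i=\log(1/q_i)>0$ the *depth* of entity $i$. Fix $\delta\in(0,1)$, $\lambda\in(1,\rho)$ and $z>0$. Choose $b$ and $\varepsilon>0$ such that
$$b>\frac{1+\lambda z}{(\lambda-1)z},\qquad \lambda(1+\varepsilon)^\lambda\le(1-4\varepsilon)\rho.\tag{2}$$
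In particular, $b>1$. Let $A$ and $\ell_0$ be large integers that depend only on these parameters.

**Mechanism B.**

a. Set $d=0$.

b. For stages $\ell=\ell_0,\ell_0+1,\dots$, do the following.

   i. *Race.* Set $n=A\ell$, and set all rewards and scores to zero. Each success of an entity $i$ adds $\min(1,e^{-\ell}/R_i)$ to its score. Stop when some score reaches $n$. The *finalists* are the entities with score at least $(1-2\varepsilon)n$.

   ii. *Promotion.* If some finalist $i$ has $d<y_i\le\ell/b$, choose one. Let $U$ be the current total weight, and put
$$h=\frac{\varepsilon\delta q_i}{4U},\qquad H=\frac{4U^\lambda}{\delta q_i}.$$
   Use the reward $r(t)=hW(t)$ until $W(t)^{\lambda-1}>H$. Then set $d=\ell$.

We make three comments on these mechanisms.

- Both are impartial. During a promotion, every successful entity is rewarded. The candidate $i$ determines only the reward size and the duration.
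- Mechanism A can be run without knowing $\rho$ or $\delta$. Mechanism B is tuned to both.
- The variable $d$ prevents repeated promotions at similar depths. This matters because each promotion inflates $W$ and so hides the entities that have not yet been returned.

## 5 Analysis of the Learning Rules

We first prove two lemmas, then analyze the mechanisms, and finally show that their exponents are optimal. We repeatedly use the maximal inequality: a nonnegative supermartingale ever reaches $a$ times its positive starting value with probability at most $1/a$ [6].

### 5.1 Weights and Time

The first lemma relates the progress of an entity to the growth of the total weight. Part (i) limits that progress for all impartial rewards. Part (ii) shows that small rewards nearly achieve the limit.

**Lemma 5.1** *Consider an impartial rule.*

*(i) If $\mu>1$, $i\ne j$ and $p_j\le\mu p_i$, then $R_j/(R_i+R_j)^\mu$ is a supermartingale.*

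*(ii) Let $\lambda>1$, $\varepsilon>0$ and $Z_i=W^\lambda/R_i$. Then $E(Z_i^+\mid\mathcal F_t)\le Z_i$ whenever $r\le\varepsilon R_i$ and $p_i\ge\lambda(1+\varepsilon)^\lambda u$.*

*Proof:* For (i), put $V=R_i+R_j$. Only a success of $i$ or $j$ changes the ratio. Given such a success, it belongs to $j$ with probability
$$\frac{p_jR_j}{p_iR_i+p_jR_j}\le\frac{\mu R_j}V.$$
The conditional mean of the new ratio is thus at most $R_j(1+\mu r/V)/(V+r)^\mu$. By Bernoulli's inequality, this is at most $R_j/V^\mu$.

For (ii), put $g=(1+r/W)^\lambda$. Then $1\le g\le1+\lambda(1+\varepsilon)^{\lambda-1}r/W$, and
$$\frac{E(Z_i^+\mid\mathcal F_t)}{Z_i}-1=u(g-1)-p_iQ_i\,g\,\frac r{R_i+r}\le\frac rW\Big(\lambda(1+\varepsilon)^{\lambda-1}u-\frac{p_i}{1+\varepsilon}\Big)\le0.\qquad\square$$

The next lemma converts successes into interactions. Define the *$i$-cost* of an interval of time as the sum of $1/Q_i(t)$ over the interactions $t$ in the interval at which $i$ succeeds.

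**Lemma 5.2** *Let $\sigma\le\sigma'$ be stopping times with $\sigma$ finite, and let the entity $i$ be $\mathcal F_\sigma$-measurable. Given $\mathcal F_\sigma$, the expected $i$-cost of $[\sigma,\sigma')$ equals $p_iE(\sigma'-\sigma\mid\mathcal F_\sigma)$.*

*If the interval contains at most $k\ge1$ successes, each with reward at least $a>0$, and $W\le\bar W$ throughout, then its $i$-cost is at most*
$$\frac{\bar W(1+\log k)}{\min(a,q_i)}.\tag{3}$$

*Proof:* Given $\mathcal F_t$, entity $i$ succeeds with probability $p_iQ_i(t)$. Each interaction therefore contributes $p_i$ to the expected cost, and we sum by monotone convergence. For (3), just before the $j$th success of $i$ in the interval, we have $R_i\ge q_i+(j-1)a\ge j\min(a,q_i)$. □

By Markov's inequality, (1) follows once we find a stopping time $\sigma$ such that
$$P(\sigma<\tau)\le\delta/2,\qquad p_*E(\sigma-1)\le Cq_*^{-\beta}.\tag{4}$$

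### 5.2 Upper Bounds

**Theorem 5.3** *For every $\rho>1$, $\beta>f_\rho(\alpha)$ and $\delta\in(0,1)$, Mechanism A satisfies (1) with some constant $C$.*

*Proof:* Choose $\lambda\in(1,\rho)$ with $f_\lambda(\alpha)<\beta$, and $\varepsilon\in(0,1)$ with $\lambda(1+\varepsilon)^\lambda\le\rho$. Note that $k^\alpha\le W_k\le Ck^\alpha$ for $k\ge1$. Put
$$k=\big\lceil(\varepsilon q_*)^{-1/(1-\alpha)}\big\rceil.$$
After the $k$th success, every reward is at most $\varepsilon q_*\le\varepsilon R_*$. Before $\tau$, we also have $p_*>\rho u$. By Lemma 5.1(ii), $Z_*$ is a supermartingale from the $k$th success until $\tau$. Its starting value is at most $W_k^\lambda/q_*$.

Let $K\ge k$ be the least integer with $W_K^{\lambda-1}\ge2W_k^\lambda/(\delta q_*)$. Then
$$K^{\alpha(\lambda-1)}\le Cq_*^{-1-\alpha\lambda/(1-\alpha)},\qquad\text{so}\qquad K\le Cq_*^{-f_\lambda(\alpha)}.$$
Let $\sigma$ be the earlier of $\tau$ and the time just after the $K$th success. Since $Z_*\ge W^{\lambda-1}$, the maximal inequality gives $P(\sigma<\tau)\le\delta/2$. Since $r_K\le q_*$, Lemma 5.2 gives
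$$p_*E(\sigma-1)\le\frac{W_K(1+\log K)}{r_K}\le CK(1+\log K)\le Cq_*^{-\beta}.$$
This proves (4). □

**Theorem 5.4** *Impartial rules attain every $\beta>(1+1/\sqrt{\rho-1})^2$. General reinforcement rules attain every $\beta>1$.*

*Proof:* We show that Mechanism B satisfies (1) whenever $\beta>b+z$. This proves the first claim. Indeed, for $z=1/\sqrt{\lambda-1}$, condition (2) allows $b+z$ to be arbitrarily close to $(1+1/\sqrt{\lambda-1})^2$, and $\lambda$ may be arbitrarily close to $\rho$.

*Step 1: the total weight.* We claim that $W\le e^{zd}$ during every race. This holds initially. Suppose that $i$ is promoted in stage $\ell$. Then $U\le e^{zd}\le e^{zy_i}$ and $y_i\le\ell/b$. Since $h\le1$, the weight at the end of the promotion is at most
$$2H^{1/(\lambda-1)}\le2\Big(\frac4\delta\Big)^{1/(\lambda-1)}\exp\Big(\frac{(1+\lambda z)\ell}{(\lambda-1)b}\Big)\le e^{z\ell}.$$
The last inequality follows from (2) when $\ell_0$ is large. As $d$ then becomes $\ell$, the claim follows.

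*Step 2: the races.* Put $y=y_*$, and call stage $\ell$ *late* if $\ell\ge y$. In a race, the score of $i$ has independent, identically distributed increments in $[0,1]$ with mean
$$\nu_i=p_i\min(R_i,e^{-\ell})/W.$$
In a late stage, $\nu:=\nu_*=p_*e^{-\ell}/W$. Hence
$$\nu_i\le\frac{p_i}{p_*}\nu,\qquad\sum_i\frac{\nu_i}\nu\le We^\ell\le e^{(1+z)\ell}.$$

Imagine that the race continues forever, and put $t_1=\lfloor(1-\varepsilon)n/\nu\rfloor$ and $t_2=\lceil(1+\varepsilon)n/\nu\rceil$. Consider the following events.

- Some score is at least $n$ after $t_1$ interactions.
- The score of $*$ is below $(1-2\varepsilon)n$ after $t_1$ interactions, or below $n$ after $t_2$ interactions.
- Some entity with $p_i<(1-4\varepsilon)p_*$ has score at least $(1-2\varepsilon)n$ after $t_2$ interactions.

Let $S$ be a sum of independent $[0,1]$ variables with mean $vx$. Chernoff's inequality bounds $P(S\ge x)$ for $v<1$, and $P(S\le x)$ for $v>1$, by $(ve^{1-v})^x$. In each event above, $x\ge n/2$, and $v$ is bounded away from $1$ when $A$ is large. For the upper tails, $v\le C\nu_i/\nu$, so
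$$(ve^{1-v})^x\le ev\,(ve^{1-v})^{x-1}\le C(\nu_i/\nu)e^{-cn}.$$
The union of the events thus has probability at most $Ce^{(1+z)\ell-cA\ell}$, where $c$ and $C$ depend only on $\varepsilon$. For large $A$, the sum over $\ell$ is at most $\delta/4$.

Call a late race *sound* if it lasts more than $t_1$ interactions, $*$ is a finalist, and every finalist has $p_i\ge(1-4\varepsilon)p_*$. A race that avoids the events above is sound. So all late races are sound with probability at least $1-\delta/4$.

*Step 3: the first late promotion.* Put $L=\max(\ell_0,\lceil by\rceil)$. Until the first late promotion, $d<y$. If the late races are sound and there is no late promotion before stage $L$, then $*$ is eligible in stage $L$. Thus soundness ensures a late promotion by stage $L$. Let $i$, $U$, $h$ and $H$ refer to the first one.

Let $\sigma$ be the earliest of three times: $\tau$, the end of an unsound late race, and the first time from the start of this promotion at which $Z_i>H$.

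From the start of the promotion until $\sigma$, we have $W^{\lambda-1}\le Z_i\le H$. So the promotion does not end before $\sigma$. During this period,
$$Q_i=\frac{W^{\lambda-1}}{Z_i}\ge\frac{U^{\lambda-1}}H=\frac h\varepsilon,\qquad p_i\ge(1-4\varepsilon)p_*\ge(1-4\varepsilon)\rho u.$$
The first inequality says that $r\le\varepsilon R_i$. By (2), Lemma 5.1(ii) applies. Since $Z_i$ starts at or below $\delta H/4$, it exceeds $H$ with probability at most $\delta/4$. Together with Step 2, this gives $P(\sigma<\tau)\le\delta/2$.

*Step 4: the time.* At most $L$ races and $L$ promotions occur before $\sigma$. We bound the cost of each by $CLe^{zy+L}$.

In a race, $W\le e^{zy}$ and the score of $*$ stays below $n+1$. Its $*$-cost is therefore at most
$$\frac{(n+1)W}{\min(R_*,e^{-\ell})}\le CLe^{zy+L}.$$

In a promotion at a stage $\ell<y$, we have $W\le e^{z\ell}$, and each reward is at least $\varepsilon\delta q_*/4$. Each success multiplies $W$ by at least $1+ce^{-(1+z)\ell}$, so there are at most $e^{C\ell}$ successes. By (3), the $*$-cost is at most $CLe^{zy+y}$.

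In the first late promotion, each success of $i$ before $\sigma$ multiplies $R_i$ by $1+h/Q_i\ge\exp(h/(2Q_i))$. Also $e^{-L}\le R_i\le e^{zL}$. The $i$-cost is therefore at most $2(1+z)L/h\le CLe^{zy+L}$.

Since $p_i\ge(1-4\varepsilon)p_*$ in the last case, Lemma 5.2 yields
$$p_*E(\sigma-1)\le CL^2e^{zy+L}\le C(1+y)^2q_*^{-(b+z)}.$$
This proves (4) for every $\beta>b+z$.

*General rules.* Change the promotion as follows. Offer the reward $W/\varepsilon$ to $i$ and zero to all other entities. Stop when $i$ succeeds or when the promotion has lasted as long as the preceding race.

A promotion now multiplies $W$ by at most $1+1/\varepsilon$. Since $d<\ell/b$, Step 1 holds for any $z>0$ and $b>1$. Step 2 is unchanged, and a late promotion again occurs by stage $L$ if the late races are sound. In that promotion, $R_i\ge e^{-\ell}$, so $i$ succeeds with probability at least $(1-4\varepsilon)\nu$ per interaction. It has more than $t_1$ attempts, so for large $A$ it fails with probability at most $\delta/4$. After its success,
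$$u\ge\frac{(1-4\varepsilon)p_*}{1+\varepsilon}\ge\frac{p_*}\rho.$$
Let $\sigma$ be the end of this promotion or of an unsound late race, whichever comes first. The elapsed time is at most twice that of the races, so (4) holds for $\beta>b+z$. Finally, $b+z$ can be arbitrarily close to $1$. □

### 5.3 Lower Bounds

Fix $\mu>\rho$, and put $\kappa=\mu-1$ and $\eta=1/\rho-1/\mu>0$. All users in this subsection have $p_*\ge\mu p_i$ for $i\ne*$. For them, $u\le p_*(Q_*+1/\mu)$, and hence
$$Q_*(\tau)\ge\eta\quad\text{whenever }\tau<\infty.\tag{5}$$
Until $*$ succeeds, $Q_*\le q_*$. If $q_*<\eta$, every reinforcement rule thus satisfies $P(\tau\le t)\le tp_*q_*$. So no class attains any $\beta<1$.

We use the Zipf ranking $q_i\propto i^{-2}$. It has $q_1>1/2$, and consecutive entries differ by a factor of at most $4$. For each $x\in(0,1/2]$ and all large $m$, some entity $i\ne1$ therefore has $x/4\le q_i\le x$.

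**Proposition 5.5** *Suppose the reward is a constant $r$. Let the user be supported on $i$ and $*$, with $p_*=\mu p_i$ and $q_*<\eta$. Then, for every integer $t\ge1$,*
$$P(\tau>t)\ge\frac{q_i}{q_i+\mu q_*}\Big(1-\frac{\mu q_*(1+\log t)}r\Big).\tag{6}$$
*Constant rules attain no finite $\beta$.*

*Proof:* The first factor is the probability that the first success belongs to $i$. After $k\ge1$ successes that all belong to $i$, the next belongs to $*$ with probability at most $\mu q_*/(kr)$. A union bound and (5) give (6).

Suppose a constant rule satisfies (1) on Zipf rankings, and take $i=1$. First let $*$ have a fixed rank for which $q_*\le\eta/2$. Its weight must be able to reach $\eta$ in a bounded number of interactions, so $r\ge c$ for all large $m$. Now let $*$ have rank $m$. The right side of (6) tends to $1$ for every $t$ polynomial in $m$, which contradicts (1). □

For example, take the rule of [14] and the uniform ranking. By (6), for large $m$ we have $\tau>e^{cm}$ with probability bounded away from zero.

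**Theorem 5.6** *Let $\alpha_0\in[0,1)$. Suppose that, on Zipf rankings, a scheduled rule satisfies (1) with $\delta=1/4$ and has $W_k\ge c(k+1)^{\alpha_0}$ for all $k$. Then*
$$\beta\ge\inf_{\alpha_0\le\alpha<1}f_\rho(\alpha).$$

The condition on $W_k$ always holds for $\alpha_0=0$.

*Proof:* We know that $\beta\ge1$. Let $w_k=\liminf_{m\to\infty}W_k\in[1,\infty]$. Say that $\alpha\ge0$ is *forced* if $\inf_kw_k/(k+1)^\alpha>0$. Thus $\alpha_0$ is forced. We show that if $\alpha<1$ is forced, then
$$\beta\ge\frac1{1-\alpha},\qquad\text{and}\qquad\alpha'=\frac{1+\kappa\alpha}{\kappa\beta(1-\alpha)}\ \text{ is forced}.\tag{7}$$

Take a small $x>0$ and then a sufficiently large $m$. The constants below do not depend on $x$. Choose $*$ with $x/4\le q_*\le x$, and let $p_1=1/(1+\mu)$ and $p_*=\mu/(1+\mu)$. After $j$ successes,
$$R_1+R_*=W_j-1+q_1+q_*\ge W_j/2.$$
So the probability that one of the first $k$ successes belongs to $*$ is at most
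$$2\mu x\sum_{j<k}\frac1{W_j}\le Cxk^{1-\alpha}.$$
Choose $k=\lfloor c_1x^{-1/(1-\alpha)}\rfloor$, with $c_1$ small enough that this is at most $1/4$. Let $K=\lceil C_1x^{-\beta}\rceil$ bound the deadline in (1). Put $M=R_*/(R_1+R_*)^\mu$, which is a supermartingale by Lemma 5.1(i).

Each of the following events has probability at least $3/4$.

- None of the first $k$ successes belongs to $*$.
- After the $k$th success, $M$ never exceeds four times its value at that moment.
- $\tau\le K$.

Consider an outcome in all three. By (5), $\tau$ comes after the $k$th success, so $k\le K$. Letting $x\to0$ gives the first part of (7). Moreover,
$$\eta W_K^{-\kappa}\le M(\tau)\le4x\,(2/W_k)^\mu.$$
The two outer quantities are deterministic, and we conclude that
$$w_K^\kappa\ge c\,x^{-1-\mu\alpha/(1-\alpha)}=c\,x^{-(1+\kappa\alpha)/(1-\alpha)}.$$
Hence $w_K\ge cK^{\alpha'}$. Every large $K$ arises from some $x$, so $\alpha'$ is forced.

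Now suppose that $\beta<\inf_{\alpha_0\le\alpha<1}f_\mu(\alpha)$. We always have $\alpha'>0$, and $\alpha'=\alpha f_\mu(\alpha)/\beta$ when $\alpha>0$. Iterating (7) from $\alpha_0$ thus produces a geometrically increasing sequence, and eventually a forced value of at least $1$. Then every $\alpha<1$ is forced, which contradicts the first part of (7). Finally, let $\mu\downarrow\rho$ and use $f_\mu\ge\frac{\rho-1}{\mu-1}f_\rho$. □

A history-dependent rule can fit its rewards to the candidate it has found. To defeat such a rule, we use a chain of candidates, each better and deeper than the last. The rule must learn each of them before it sees the next.

**Theorem 5.7** *For every $\beta<(1+1/\sqrt{\rho-1})^2$, there is a $\delta>0$ such that no impartial rule satisfies (1) on all Zipf rankings, whatever the constant $C$.*

*Proof:* We may assume $\beta\ge1$. Choose $\mu>\rho$ and $\beta'$ with $\beta<\beta'<(1+1/\sqrt\kappa)^2$.

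*Step 1: the depths.* Define
$$x_1=1,\qquad s_0=0,\qquad x_{k+1}=\beta'x_k-s_{k-1},\qquad s_k=\frac{x_k+\mu s_{k-1}}\kappa.$$
Let $K$ be the first index with $x_{K+1}\le x_K$. To see that it exists, put $v_k=s_{k-1}/x_k$. As long as the sequence $x_k$ increases, we have $0\le v_k<\beta'-1$ and
$$v_{k+1}-v_k=\frac{\kappa v_k^2-(\kappa\beta'-\mu)v_k+1}{\kappa(\beta'-v_k)}.$$
Our choice of $\beta'$ says that $\kappa\beta'-\mu<2\sqrt\kappa$. So the quadratic in the numerator has a positive minimum on $[0,\infty)$. Thus $v_k$ grows by at least a fixed amount at each step and cannot stay below $\beta'-1$. We conclude that $x_1<\dots<x_K$ and
$$\beta x_k-s_{k-1}<x_{k+1}\quad(k<K),\qquad\beta x_K-s_{K-1}<x_K.\tag{8}$$
Set $\delta=1/(4K)$, and suppose that an impartial rule satisfies (1).

*Step 2: the users.* Let $N\to\infty$. Put $i_0=1$, and choose entities $i_1,\dots,i_K$ with $N^{-x_k}/4\le q_{i_k}\le N^{-x_k}$. They are distinct for large $N$. Put $a=1/(1+\mu+\dots+\mu^K)$, and let $D$ consist of the last $\lceil1/a\rceil$ entities. Take $m$ so large that $D$ avoids all the $i_k$ and has total initial weight at most $N^{-\beta x_K-1}$.

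For $1\le k\le K$, *user $k$* wants $i_j$ with probability $a\mu^j$ for $0\le j\le k$. Her remaining probability is spread evenly over $D$. Each member of $D$ receives at most $a$, so her best entity is $i_k$ and (5) applies.

Put $t_0=1$ and $t_k=\lceil C_1N^{\beta x_k}\rceil$, with $C_1$ large enough that $t_k$ bounds the deadline (1) for user $k$. Let $\tau_k$ be the first time that $Q_{i_k}\ge\eta$. Under user $k$, we have $P(\tau_k>t_k)\le\delta$.

Users $k$ and $K$ differ only on $B_k=\{i_{k+1},\dots,i_K\}\cup D$. Their runs can be coupled to agree until a member of $B_k$ is returned. From now on, probabilities refer to user $K$. The coupling gives
$$P\big(\tau_k>t_k\text{ and no member of }B_k\text{ is returned before }t_k\big)\le\delta.\tag{9}$$

*Step 3: the forced growth.* Put $c_0=1/2$ and $c_k=(\delta(\eta c_{k-1})^\mu)^{1/\kappa}$. Let $G_k$ be the event that no member of $B_k$ is returned before $t_k$ and
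$$R_{i_k}(t_k)\ge c_kN^{s_k}.$$
The event $G_0$ is certain. We claim that, for $1\le k<K$,
$$P(G_k)\ge P(G_{k-1})-2\delta-o(1).\tag{10}$$

On $G_{k-1}$, we have $W\ge c_{k-1}N^{s_{k-1}}$ from time $t_{k-1}$ on. The members of $B_k$ keep their initial weights until one of them is returned. So the probability that $G_{k-1}$ holds and one of them is returned before $t_k$ is at most
$$t_k\Big(\frac{KN^{-x_{k+1}}}{c_{k-1}N^{s_{k-1}}}+N^{-\beta x_K-1}\Big),$$
which is $o(1)$ by (8). By (9), excluding a further event of probability at most $\delta$ leaves $\tau_k\le t_k$. Also $\tau_k>t_{k-1}$ on $G_{k-1}$, since $i_k$ has not been returned by then and $q_{i_k}<\eta$.

By Lemma 5.1(i), $M=R_{i_k}/(R_{i_{k-1}}+R_{i_k})^\mu$ is a supermartingale. On $G_{k-1}$,
$$M(t_{k-1})\le N^{-x_k}\big(c_{k-1}N^{s_{k-1}}\big)^{-\mu}=c_{k-1}^{-\mu}N^{-\kappa s_k}.$$
Outside another event of probability at most $\delta$, $M$ never afterwards exceeds $1/\delta$ times this bound. At time $\tau_k$ we have $W\le R_{i_k}/\eta$, and therefore
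$$\eta^\mu R_{i_k}(\tau_k)^{-\kappa}\le M(\tau_k)\le\delta^{-1}c_{k-1}^{-\mu}N^{-\kappa s_k}.$$
This says that $R_{i_k}(\tau_k)\ge c_kN^{s_k}$. Weights never decrease, so $G_k$ holds. This proves (10).

*Step 4: the last entity.* The probability that $G_{K-1}$ holds and $i_K$ is returned before $t_K$ is at most
$$\frac{t_KN^{-x_K}}{c_{K-1}N^{s_{K-1}}},$$
which is $o(1)$ by (8). Hence
$$P(\tau_K\le t_K)\le2(K-1)\delta+o(1)<\tfrac12$$
for large $N$. This contradicts (1) for user $K$. □

Combining the upper and lower bounds gives the table in the introduction.

**Corollary 5.8** *For every $\rho>1$, the recovery exponents of constant, scheduled, impartial and general reinforcement rules are, respectively,*
$$\infty,\qquad\frac{\sqrt\rho+1}{\sqrt\rho-1},\qquad\Big(1+\frac1{\sqrt{\rho-1}}\Big)^2,\qquad1.$$

For scheduled rules, we also obtain the trade-off between exploiting a correct ranking and recovering from a poor one. If the user always wants the top-ranked entity, the payoff after $k$ successes is exactly $1-(1-q_1)/W_k$. So $W_k$ is the factor by which the initial loss has shrunk. Theorems 5.3 and 5.6 give the following.

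**Corollary 5.9** *Let $1/(1+\sqrt\rho)\le\alpha<1$. Consider the scheduled rules that shrink this loss by a factor $\Omega(k^\alpha)$ in $k$ successes, uniformly over rankings. Their recovery exponent is $f_\rho(\alpha)$, which tends to infinity as $\alpha\uparrow1$.*

The rule of [14] corresponds to the endpoint $\alpha=1$.

## 6 Conclusion & Future Work

We determined the exponents that govern recovery from a poor ranking, for a fixed user and one answer per query. The constant reward of [14] can need exponentially many interactions. Damped rewards make the time polynomial, and a power law gives the optimal exponent among all schedules. Using the history lowers the exponent further, but no reinforcement rule that keeps the submartingale guarantee goes below $(1+1/\sqrt{\rho-1})^2$ at every confidence level.

Three questions remain open. The failure probability in Theorem 5.7 depends on $\beta$, and we do not know the exponent of impartial rules at one fixed confidence level. We also do not know which exponents a single impartial rule can achieve for several values of $\rho$ at once. Finally, an adapting user may reach a hidden entity by reformulating her query, and it would be useful to know how much this shortens recovery.
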